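# A Staircase of Noise Thresholds for Subspace Clustering in Non-White Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $d$-dimensional subspaces of $\mathbb R^m$, thresholding-based subspace clustering tolerates white noise of total variance $\sigma^2$ up to about $\sqrt{m/d}$. This guarantee remains valid when each point has its own unknown Gaussian noise covariance, bounded by the white one. We show that, in this model, $\sqrt{m/d}$ is an information-theoretic threshold, the first of the sequence $\sigma_k^2=(m/d)^{1-1/k}$, $k\ge2$.

Consider a fixed number of clusters of comparable size, with affinities bounded away from one and $d$ at least polylogarithmic in $m$. Fix $k\geq 2$, let $\sigma^2$ lie between $\sigma_k^2$ and $\sigma_{k+1}^2$, a large constant factor away from both, and suppose $\kappa=\sigma^4d/m\le d$. Then, up to logarithmic factors, $\kappa d(\kappa/d)^{1/k}$ points per subspace are necessary for exact clustering and sufficient in polynomial time. At the first threshold the sample complexity jumps from polylogarithmic to about $\sqrt d$. The lower bound holds for nearly white noise and extends to outlier detection. It fails for exactly white noise.

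## 1 Introduction

Consider $N$ noisy points near a union of $L$ unknown $d$-dimensional subspaces of $\mathbb R^m$. Subspace clustering asks which points belong to the same subspace. The thresholding-based subspace clustering (TSC) algorithm of Heckel and Bölcskei [1, 2] connects each point to those most correlated with it. For uniformly random unit-norm points and $\mathcal N(0,(\sigma^2/m)I)$ noise, they show that TSC makes no false connections, with high probability, if each subspace has at least $C\log N$ points, $m\ge 6\log N$, and

$$
\max_{l\ne l'}\operatorname{aff}(\mathcal S_l,\mathcal S_{l'})+\frac{\sigma(1+\sigma)}{\sqrt{\log N}}\sqrt{\frac dm}\le\frac{c}{\log N}. \tag{1}
$$

They also observe that the condition for robust sparse subspace clustering [3], proved for bounded $\sigma$, has $\sigma$ in place of $\sigma(1+\sigma)$. For large noise, this is the difference between $\sigma^2\approx m/d$ and $\sigma^2\approx\sqrt{m/d}$. Could a method that looks beyond pairs of points remove the quadratic term?

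The proof of (1) uses only an upper bound on the noise covariances (see Section 2). We determine how far any algorithm with this same robustness can improve on the noise term.

Other guarantees for noisy data cover sparse regression [4], matching pursuits [5], and $K$-subspaces with cluster-dependent white noise [6]. The lower bound in [7] concerns one algorithm under adversarial perturbations. We know of no earlier lower bound, or matching algorithm, for the model studied here.

Several ideas come from other problems. An adversary who may only reduce the noise is an analogue of the monotone adversary in semirandom graph models [8]. Moitra, Perry, and Wein [9] showed that such an adversary shifts the threshold for community detection. Products of inner products along cycles were used to estimate spectral moments by Li, Nguyen, and Woodruff [10] and by Kong and Valiant [11]. Moment matching is a standard route to lower bounds, and Yang [12] uses Lagrange weights and moment-preserving paths of spectra for matrix sketching. Chételat and Wells [13] compare Wishart laws by Fourier methods. The works [10–13] concern global properties of a matrix, whereas we need the information that the whole sample carries about one label.

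**Contributions:** For a fixed number of subspaces of equal dimension, we prove a lower bound on the sample size above each noise level $\sigma_k$, for $\sigma^2\le m/d$ (Theorem 1). We match it up to logarithmic factors, under the conditions in the abstract, with a polynomial-time algorithm (Theorem 2). Well above the first threshold, no algorithm does appreciably better than guessing for two clusters of $o(d^{1/3})$ points (Theorem 3). Finally, the outlier detection condition of [1] is optimal in this model, up to its logarithm, for clusters of at most $c\sqrt d/\log m$ points (Theorem 4).

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\preceq$ the semidefinite order. TV is total variation distance. The positive constants $c,C$, and those implicit in $\lesssim$, depend only on parameters declared fixed.

## 2 Problem statement and the cycle algorithm

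Fix $L\ge2$ and $\alpha\in[0,1)$. An *instance* with parameters $(m,d,n,\sigma)$, $d\ge2$, consists of:

- $d$-dimensional subspaces $\mathcal S_1,\dots,\mathcal S_L$ with orthonormal bases $U_l$, such that $\operatorname{aff}(\mathcal S_l,\mathcal S_{l'}):=\|U_l^TU_{l'}\|_F/\sqrt d\le\alpha$ for $l\neq l'$;
- labels $l_1,\dots,l_N$, with label $l$ used $n_l\in[n,2n]$ times;
- covariance matrices $\Sigma_j\preceq(\sigma^2/m)I$.

We observe

$$
x_j=U_{l_j}a_j+e_j,
$$

where $a_j$ is uniform on the unit sphere of $\mathbb R^d$, $e_j\sim\mathcal N(0,\Sigma_j)$, and all these vectors are independent. Algorithms know the parameters but not the instance. *Exact clustering* means recovering the partition defined by the labels. Throughout,

$$
\kappa=\frac{\sigma^4d}{m},\qquad \sigma_k^2=\Big(\frac md\Big)^{1-1/k}.
$$

**TSC in this model:** Put $y_j=U_{l_j}a_j$. The noise enters the proof of (1) in [1] only through the bound

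$$
\mathrm P\Big[|\langle x_i,x_j\rangle-\langle y_i,y_j\rangle|\ge \tfrac{2\sigma(1+\sigma)\beta}{\sqrt m}\Big]\le7e^{-\beta^2/2},\qquad i\ne j,\quad 0<\beta\le\sqrt m. \tag{2}
$$

This holds for every instance. Indeed, $\langle y_i,e_j\rangle$ and $\langle e_i,y_j\rangle$ are conditionally Gaussian with variance at most $\sigma^2/m$. Also, $\|e_i\|\le2\sigma$ except with probability $e^{-m/2}$, and given such an $e_i$, the variable $\langle e_i,e_j\rangle$ is Gaussian with variance at most $4\sigma^4/m$. The guarantee for TSC therefore carries over.

To tolerate more noise, we replace pairs of points by cycles. The splitting and projection steps follow McSherry [14].

**The cycle algorithm of order $r\ge1$.** Assign the points independently and uniformly to $r+3$ folds. For each pair of folds, call their union $\mathcal T$, call the other folds $\mathcal I_1,\dots,\mathcal I_{r-1},\mathcal I,\mathcal I'$, and proceed as follows.

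**Step 1:** Let $R_g=|\mathcal I_g|^{-1}\sum_{j\in \mathcal I_g}x_jx_j^T$ and $F=R_1\cdots R_{r-1}$, with $F=I$ if $r=1$. Compute

$$
A_{ij}=\langle x_i,x_j\rangle\,x_i^TFx_j,\qquad i\in \mathcal I\cup\mathcal T,\ j\in \mathcal I'.
$$

**Step 2:** Let $Q$ be the projection onto the top $L$ right singular vectors of $(A_{ij})_{i\in \mathcal I,j\in \mathcal I'}$.

**Step 3:** Split $\mathcal T$ into $L$ groups by single linkage applied to the vectors $Q(A_{ij})_{j\in \mathcal I'}$, $i\in\mathcal T$.

Finally, merge groups from different runs whenever they share a point.

## 3 Performance limits and guarantees

**Theorem 1.** *Fix $k\ge2$ and $\eta\in(0,1/2]$. There are $c,C>0$ such that, if*

$$
C\sigma_k^2\le\sigma^2\le \frac md\qquad\text{and}\qquad n\le\frac{c\,\kappa d}{\log m}\,\min\Big\{1,\frac\kappa d\Big\}^{1/k}, \tag{3}
$$

*then every algorithm fails to cluster some instance exactly with probability at least $0.49$. The instance can be chosen with orthogonal subspaces and with $\Sigma_j\succeq(1-2\eta)(\sigma^2/m)I$ for all $j$.*

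The proof, in Appendix A, shows that one label remains ambiguous even when all the others are revealed. It therefore also rules out the success criterion of [1], a graph with no false connections and no isolated vertex.

**Theorem 2.** *Fix $k\ge1$. There are $c,C>0$ such that, with $\lambda=\log^C(mN)$, the cycle algorithm clusters every instance exactly with probability at least $1-1/N$ in each of the following cases.*

*(i) We have $d\ge\lambda$ and*

$$
\sigma^2\le c\,\sigma_{k+1}^2,\qquad n\ge\lambda(1+\kappa)d\Big(\frac{1+\kappa}{d}\Big)^{1/k}. \tag{4}
$$

*The order is $r=k$ if $n\le(1+\kappa)d$, and $r=k+1$ otherwise.*

*(ii) All $\Sigma_j$ are equal, $\sigma^2\le m/d$, $d\ge\lambda(1+\kappa)$, and $n\ge\lambda(1+\kappa)^2$. The order is $r=1$.*

The proof is in Appendix B. For $1\le\kappa\le d$, the sample sizes in (3) and (4) agree up to logarithmic factors. Under polynomial scaling we also obtain the exponent for $\kappa>d$.

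**Corollary 1.** *Fix $\mu/2<s<\mu$ such that $\mu/(\mu-s)$ is not an integer, and let $k$ be its integer part. Let $m=\lceil d^{1+\mu}\rceil$, $\sigma^2=d^s$, $n=\lceil d^\nu\rceil$, and $d\to\infty$. Put $\gamma=2s-\mu$ and*

$$
\nu^*=1+\gamma-\frac{\max\{1-\gamma,0\}}{k}.
$$

*Exact clustering with worst-case error probability tending to zero is possible in polynomial time if $\nu>\nu^*$, and impossible if $\nu<\nu^*$.*

*Proof.* Apply both theorems with this $k$. If $\gamma>1$, apply Theorem 2(i) with a sufficiently large fixed $k$ instead. ∎

**The first threshold:** If $\sigma^2\le c\sqrt{m/d}$ and $d\ge\lambda$, polylogarithmically many points suffice. If $C\sqrt{m/d}\le\sigma^2\le m/d$, more than $c\sqrt d/\log m$ are necessary. For smaller samples, no algorithm can therefore improve the variance $\sigma^2\asymp\sqrt{m/(d\log N)}$ allowed by (1) at large noise by more than a factor $O(\sqrt{\log N})$.

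**The origin of the steps:** The following heuristic explains the formulas. After scaling the data by $\sqrt d$, multiply the inner products around a cycle of $u$ points. If the points share a subspace, it contributes $d$ to the mean. The unknown noise covariances can contribute $d(\sigma^2/\sigma_u^2)^u$. Above $\sigma_k$ they can thus mask all cycles of length at most $k$. A point lies on about $n^k$ cycles of length $k+1$, each of variance about $(\kappa d)^{k+1}$. Its label becomes visible when $n^kd^2$ exceeds this variance.

**Comparison with white noise:** For $1\le\kappa\le d/\lambda$ and $\sigma^2\le m/d$, Theorem 2(ii) shows that about $\kappa^2$ points suffice in white noise. The bound (3) is larger by about $(d/\kappa)^{1-1/k}$. Removing at most one percent of the noise variance in each direction can therefore increase the sample complexity polynomially.

Theorem 1 concerns one label. For smaller samples, the whole partition is lost. Let CE be the fraction of misclassified points, minimized over relabelings.

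**Theorem 3.** *Let $L=2$ and fix an integer $p\ge2$. Suppose that $m\ge4d$, $\kappa\ge8p$, $n\to\infty$, and $n^3/d\to0$. For every algorithm there are instances with orthogonal subspaces on which*

$$
\mathbb E[\mathrm{CE}]\ge\frac12-\frac1{2\sqrt p}-o(1).
$$

The proof is in Appendix C. The noise in these instances is not nearly white.

## 4 Outlier detection

Following [1], let outliers be independent $\mathcal N(0,I/m)$ vectors, and let $N$ count them too. Each inlier is divided by $\sqrt{1+\operatorname{tr}\Sigma_j}$, so that all points have mean squared norm one.

**Theorem 4.** *(i) Suppose $(1+\sigma^2)^2d\log N\le cm$ and $n\ge C\log N$. Declare a point an outlier if its absolute inner products with all other points are below $3\sqrt{8\log N/m}$. With probability $1-O(N^{-2})$, this rule makes no error.*

*(ii) Under (3), every algorithm errs with probability at least $0.49$ on some instance with at most one outlier.*

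Part (i) is the guarantee of [1], up to constants, extended to our model. Part (ii) with $k=2$ shows that for $n\le c\sqrt d/\log m$ its condition can be relaxed by at most a factor $O(\log N)$.

*Proof.* Part (ii) is proved in Appendix A. For (i), set $\beta=\sqrt{8\log N}$. The following statements hold simultaneously with probability $1-O(N^{-2})$.

By Gaussian concentration, all normalized points have norm at most $2$. Inner products involving an outlier are then at most $2\beta/\sqrt m$ in absolute value.

By the Paley–Zygmund inequality, given $y_i$, each other point in its cluster independently satisfies $|\langle y_i,y_j\rangle|\ge1/(2\sqrt d)$ with probability at least $3/16$. So every inlier has such a partner. By (2), their normalized inner product has absolute value at least $1/(4(1+\sigma^2)\sqrt d)>3\beta/\sqrt m$. ∎

## 5 A numerical example

The table evaluates our bounds for $m=d^2$, $\sigma^2=d^s$, and $n=d^\nu$.

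| Range of $s$ | Optimal exponent $\nu^*$ | Range of $\nu^*$ | Sufficient exponent in white noise |
|---|---|---|---|
| $(0,1/2)$ | $0$ | $0$ | $0$ |
| $(1/2,2/3)$ | $3s-1$ | $1/2$ to $1$ | $0$ to $2/3$ |
| $(2/3,3/4)$ | $(8s-2)/3$ | $10/9$ to $4/3$ | $2/3$ to $1$ |
| $(3/4,4/5)$ | $(5s-1)/2$ | $11/8$ to $3/2$ | $1$ to $6/5$ |

The exponent jumps at every $s=1-1/k$, $k\ge2$. Our results leave open the logarithmic factors and the behavior within a constant factor of each $\sigma_k$.

## Appendix A: Proof of Theorems 1 and 4(ii)

Let $X$ be a data matrix with the points as columns, and let $O$ be an independent Haar-distributed orthogonal matrix. The conditional law of $OX$ given $X$ depends only on $X^TX$. Rotating an instance gives another instance. It therefore suffices to construct instances whose Gram matrices are close in total variation.

### Step 1: The construction

Set

$$
\mathcal E=(1+\eta)m/\sigma^2,\qquad\theta=\mathcal E/(d-1),\qquad J=\lceil\log m\rceil+2,\qquad\rho=16Jn\theta^2/m.
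$$

Scale the data by $\sqrt{\mathcal E}$. Independent noise entries with variances in $[1-\eta,1+\eta]$ are then admissible. For large $C$ and small $c$, condition (3) makes $m/d$ and $\kappa$ large and gives

$$
1\le\theta\le\frac{3m}{d\sigma^2},\qquad\frac{\theta^2d}{m}\le\frac9\kappa,\qquad \rho\le c'\min\{1,\kappa/d\}^{1/k}, \tag{5}
$$

with $c'\le 1/e$ as small as we wish.

Take $n$ points in each cluster and one extra point, indexed by $0$. Reserve the following disjoint sets of rows:

- $d$ *signal rows* for each cluster, whose coordinates span its subspace;
- two sets $\mathcal R_1,\mathcal R_2$ of $kq$ *colored rows* each, where $q=\lfloor m/(8k)\rfloor$;
- $J+1$ groups of *probe rows*, the first of size $\lfloor m/4\rfloor$ and the others of size $\lfloor m/(4J)\rfloor$.

All noise entries are independent, with variance one unless stated otherwise.

Fix $k$ distinct nodes in $[-\eta,\eta]$, with Lagrange basis polynomials $\ell_1,\dots,\ell_k$. In each $\mathcal R_l$, assign $q$ rows to each node. For a row $i$ assigned to the $g$th node, let $\delta_i$ be that node and put $h_i=-\mathcal E\ell_g(\theta)/q$. Define

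$$
\gamma_j=\mathcal E\theta^j+\sum_{i\in\mathcal R_1}h_i\delta_i^j.
$$

Interpolation is exact in degrees below $k$, and $|\ell_g(\theta)|\lesssim\theta^{k-1}$. Hence

$$
\gamma_j=0\ \ (0\le j<k),\qquad|\gamma_j|\lesssim d\theta^{j+1}\ \ (j\ge k),\qquad h:=\max_i|h_i|\lesssim\frac{d\theta^k}m\lesssim\Big(\frac{\sigma_k^2}{\sigma^2}\Big)^k. \tag{6}
$$

In particular, $h\le\eta$ for large $C$.

For $l=1,2$, the $n$ points of cluster $l$ have noise variance $1+\delta_i$ in each row $i\in\mathcal R_l$. Under hypothesis $H_l$, point $0$ belongs to cluster $l$ and has noise variance $1+h_i$ in each row $i\in\mathcal R_l$. Under $H_0$, it is a standard Gaussian vector with no signal. We will prove

$$
\mathrm{TV}\big(X^TX\text{ under }H_1,\ X^TX\text{ under }H_0\big)\le0.01. \tag{7}
$$

By symmetry, the Gram matrices under $H_1$ and $H_2$ are then within $0.02$, which proves Theorem 1. Since $\gamma_0=0$, column $0$ has mean squared norm $m$ under $H_1$. Dividing it by $\sqrt m$ gives a normalized inlier under $H_1$ and an outlier under $H_0$. The other columns are normalized identically under both hypotheses. Thus (7) also proves Theorem 4(ii).

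### Step 2: Interpolation and the probe rows

For $t\in[0,1]$, give point $0$ the signal $\sqrt{t\mathcal E}\,U_1a_0$ and the variances $1+th_i$ on $\mathcal R_1$. Let $W_t$ be the Gram matrix. For a real symmetric matrix $T$, write

$$
[Y]=\mathbb E\big[Ye^{\mathrm i\operatorname{tr}(TW_t)}\big],\qquad\varphi_t(T)=[1],\qquad S=2\mathrm iT(I-2\mathrm iT)^{-1}.
$$

Suppose we find real random variables $Y_t$, not depending on $T$, with $\partial_t\varphi_t(T)=[Y_t]$ for all $T$ and $t>0$. Integration in $t$ and uniqueness of Fourier transforms of finite signed measures then give

$$
\mathrm{TV}(W_1,W_0)\le\tfrac12\int_0^1\mathbb E|Y_t|\,dt. \tag{8}
$$

We use two Gaussian integrals. If $z\sim\mathcal N(b,I)$, then

$$
\mathbb E e^{\mathrm iz^TTz}=\det(I-2\mathrm iT)^{-1/2}e^{b^TSb/2}. \tag{9}
$$

If $z\sim\mathcal N(0,\Lambda)$ and $\Psi=\Lambda^{-1}zz^T\Lambda^{-1}-\Lambda^{-1}$, then

$$
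\mathbb E\,\Psi e^{\mathrm iz^TTz}=K\,\mathbb Ee^{\mathrm iz^TTz},\qquad K=(I-2\mathrm iT\Lambda)^{-1}2\mathrm iT=S+S(\Lambda-I)K. \tag{10}
$$

The probe rows convert polynomials in $S$ into random variables that do not depend on $T$.

**Lemma 1.** *Let $P(S)=\sum b_{i_1j_1\dots i_sj_s}S_{i_1j_1}\cdots S_{i_sj_s}$, where $1\le s\le J+1$. Suppose the coefficients are real random variables that do not depend on $T$ and are functions of the $a_j$ and the non-probe rows. Then there is a real random variable $Y$ with $[P(S)]=[Y]$ for all $T$ and*

$$
\mathbb EY^2\le\frac{16}m\Big(\frac{16J}m\Big)^{s-1}\sum\mathbb E\,b_{i_1j_1\dots i_sj_s}^2.
$$

*Proof.* Let $\Xi_g$ be the average of $zz^T-I$ over the $m_g$ rows $z$ in probe group $g$. Obtain $Y$ by replacing the $g$th factor $S$ of each monomial by $\Xi_g$. Independence of the groups and (10) with $\Lambda=I$ give $[P(S)]=[Y]$. For every matrix $M$ we have $\mathbb E\langle\Xi_g,M\rangle^2\le2\|M\|_F^2/m_g$. Apply this to one group at a time, using $m_1\ge m/8$ and $m_g\ge m/(8J)$. ∎

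Let $B$ index the $n$ points of cluster 1 other than $0$, let $\Pi$ be the coordinate projection onto $B$, and let $u$ be the coordinate vector of index $0$. Let $\Omega$ be the Gram matrix of the signals of the points in $B\cup\{0\}$, padded with zeros, and put $\omega=\Omega u$. For $i\in\mathcal R_1$, let $\Psi_i$ be the matrix in (10) for row $i$, and put $\psi_i=\Psi_iu$. All sums over $i$ below range over $\mathcal R_1$.

We have $\omega_0=t\mathcal E$ and $\omega_b=\sqrt t\,\mathcal E\langle a_b,a_0\rangle$ for $b\in B$. Differentiating (9) for the signal rows, and the Gaussian densities for the colored rows, gives

$$
2\partial_t\varphi_t=t^{-1}u^TS[\omega]+\sum_{i}h_i[\psi_{i,0}]. \tag{11}
$$

### Step 3: Expansion in cycles

For $a$ uniform on the unit sphere, integration by parts reads

$$
(d-1)\,\mathbb E\langle a,v\rangle G(a)=\mathbb E\big\langle v-\langle a,v\rangle a,\nabla G(a)\big\rangle.
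$$

By (9), integrating out the noise leaves a weight that depends on $a_b$, $b\in B$, only through $G=e^{\operatorname{tr}(S\Omega)/2}$. Taking $a=a_b$ and $v=\sqrt t\,\mathcal Ea_0$ yields

$$
[\omega_b]=\theta[(S\omega)_b]-[\zeta_b],\qquad\zeta_b:=\frac{(S\Omega)_{bb}\,\omega_b}{d-1}.
$$

Set $\zeta_b=0$ outside $B$. Then

$$
[\omega]=t\mathcal E[1]u+\theta\Pi S[\omega]-[\zeta]. \tag{12}
$$

Colored row $i$ has covariance $I+\delta_i\Pi+th_iuu^T$, so (10) gives

$$
[\psi_i]=Su\,[1+th_i\psi_{i,0}]+\delta_iS\Pi[\psi_i]. \tag{13}
$$

Put $v_j^T=u^TS(\Pi S)^j$ and $p_j=v_j^Tu$. Both have degree $j+1$ in $S$. Iterate (12) and (13) $J$ times and substitute into (11):

$$
\begin{aligned}
2\partial_t\varphi_t={}&\sum_{j=0}^{J-1}\Big(\underbrace{[\gamma_jp_j]}_{\rm(a)}+\underbrace{\Big[tp_j\sum_ih_i^2\delta_i^j\psi_{i,0}\Big]}_{\rm(b)}-\underbrace{[t^{-1}\theta^jv_j^T\zeta]}_{\rm(c)}\Big)\\
&+\underbrace{\Big[v_{J-1}^T\Pi\sum_ih_i\delta_i^J\psi_i\Big]}_{\rm(d)}+\underbrace{[t^{-1}\theta^Jv_J^T\omega]}_{\rm(e)}.
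\end{aligned}
$$

### Step 4: Bounding the terms

We apply Lemma 1 to each term and bound the second moment of the resulting $Y$. Each entry of $v_j$ is a sum of $n^j$ distinct ordered monomials. The $\psi_i$ are independent and centered, and their entries have second moments at most $8$. By (5), $\theta^2(d+n)/m\lesssim1$, $n\le m$, and $\rho^{J-2}\le1/m$.

(a) By (6), this term vanishes for $j<k$. For $j\ge k$,
$$\mathbb EY^2\lesssim d^2\theta^2\rho^j/m\lesssim(d/\kappa)\rho^j.$$

(b) The sum over $i$ has second moment at most $8mh^4$. Hence $\mathbb EY^2\lesssim h^4\rho^j$.

(c) The degree is $j+2$. For $b\in B$, the expectation $\mathbb E\,\Omega_{b'b}^2\omega_b^2$ equals $t\mathcal E^4/d$ if $b'=b$, and is at most $3t\mathcal E^4/d^2$ for the other $b'\in B\cup\{0\}$. Therefore
$$
(d-1)^{-2}\sum_{b,b'}\mathbb E\,\Omega_{b'b}^2\omega_b^2\lesssim tn\theta^4(d+n),
$$
and $\mathbb EY^2\lesssim t^{-1}\rho^{j+1}\theta^2(d+n)/m\lesssim t^{-1}\rho^{j+1}$.

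(d) The degree is $J$, and $\mathbb E\|\Pi\sum_ih_i\delta_i^J\psi_i\|^2\le8mn$. Hence $\mathbb EY^2\lesssim n\rho^{J-1}\le\rho$.

(e) We have $\mathbb E\|\omega\|^2\le t\theta^2d(d+n)$. Hence $\mathbb EY^2\lesssim t^{-1}d\rho^J\le t^{-1}\rho$.

Take square roots and sum the geometric series in $j$. Since $t^{-1/2}$ is integrable, (8) gives

$$
\mathrm{TV}(W_1,W_0)\lesssim\sqrt{d\rho^k/\kappa}+h^2+\sqrt\rho.
$$

By (5) and (6), suitable $c$ and $C$ make this at most $0.01$. This proves (7). ∎

## Appendix B: Proof of Theorem 2

Scale the data by $\sqrt d$. With $P_l=U_lU_l^T$, the covariance of $x_j$ becomes $C_j=P_{l_j}+d\Sigma_j$, where $\|d\Sigma_j\|\le\tau:=d\sigma^2/m$. Define

$$
f(\ell)=d+m\tau^{2\ell},\qquad D=f(1)=(1+\kappa)d,\qquad w=\max\Big\{f(r),\frac{D^r}{n^{r-1}},\frac{D^{r+1}}{n^r}\Big\}.
$$

Let $\varepsilon>0$ be a small constant. In case (i), choosing $c=\varepsilon$ gives $\tau\le\varepsilon$ and $m\tau^{r+1}\le\varepsilon d$, so $f(r)\le2d$. By the choice of $r$, the larger of the other two terms in $w$ is $D^{k+1}/n^k\le d^2/\lambda$. In case (ii), $w=\max\{D,D^2/n\}$. In both cases,

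$$
\tau\le1,\qquad w\le2d^2/\lambda. \tag{14}
$$

Since $n\ge\lambda$, with probability at least $1-N^{-2}$ every fold contains $(1\pm\varepsilon)n_l/(r+3)$ points of each cluster $l$. Condition on such a partition and consider one run.

### Step 1: The means

In case (i), let $\bar P=\sum_l(n_l/N)P_l$ and $\Gamma_{ab}=\operatorname{tr}(P_a\bar P^{r-1}P_b)$. We have

$$
\mathbb EA_{ij}=\operatorname{tr}(C_i\,\mathbb ER_1\cdots\mathbb ER_{r-1}\,C_j).
$$

Split each factor into its signal and noise parts. The all-noise term is at most $m\tau^{r+1}$ in absolute value. Each mixed term is at most $\tau d$, because a signal part has nuclear norm $d$ and spectral norm at most one. The signal part of $\mathbb ER_g$ is within $O(\varepsilon)$ of $\bar P$ in spectral norm. Thus

$$
|\mathbb EA_{ij}-\Gamma_{l_il_j}|\lesssim\varepsilon d. \tag{15}
$$

In case (ii), $\mathbb EA_{ij}=\operatorname{tr}(C_iC_j)$ depends only on the labels, and we take it as the definition of $\Gamma_{l_il_j}$.

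For $a\ne b$, put $H=P_a-P_b$. Then $\operatorname{tr}H^2\ge2(1-\alpha^2)d$ and $\operatorname{tr}(H^2(P_a+P_b))=\operatorname{tr}H^2$. Since $n_l/N\ge1/(2L)$, we get $\operatorname{tr}(H^2\bar P)\ge\operatorname{tr}H^2/(2L)$. In both cases, Jensen's inequality now gives

$$
\Gamma_{aa}-2\Gamma_{ab}+\Gamma_{bb}=\operatorname{tr}(H^2\bar P^{r-1})\ge2(1-\alpha^2)(2L)^{1-r}d.
$$

Hence the vectors $\mu_a=(\Gamma_{al_j})_{j\in \mathcal I'}$ satisfy

$$
\|\mu_a-\mu_b\|\ge c_0d\sqrt n, \tag{16}
$$

with $c_0>0$ independent of $\varepsilon$.

### Step 2: Second moments

Let $Z_j=x_jx_j^T-C_j$. For every matrix $M$,

$$
\mathbb E\langle Z_j,M\rangle^2\le2\|C_j^{1/2}MC_j^{1/2}\|_F^2. \tag{17}
$$

This is standard for Gaussian $x_j$. In our model, the signal–signal, signal–noise, and noise–noise parts of $x_j^TMx_j$ are uncorrelated, and the last two have the same variances as for a Gaussian signal. The first has variance $(2d\|M'\|_F^2-2(\operatorname{tr}M')^2)/(d+2)$, where $M'$ is the symmetric part of $U_{l_j}^TMU_{l_j}$. This is at most the Gaussian value $2\|M'\|_F^2$.

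By (17), the second moment of a multilinear form in distinct $Z_j$ can only increase when $Z_j$ is replaced by $\sqrt2\,C_j^{1/2}G_jC_j^{1/2}$, where $G_j$ has independent standard Gaussian entries. For distinct $j_1,\dots,j_s$, with $j_{s+1}=j_1$, this gives

$$
\mathbb E\big(\operatorname{tr}(Z_{j_1}M_1\cdots Z_{j_s}M_s)\big)^2\le2^s\prod_{g=1}^s\|C_{j_g}^{1/2}M_gC_{j_{g+1}}^{1/2}\|_F^2. \tag{18}
$$

Suppose $M_g$ is a product of $\ell_g-1$ matrices of the form $C_j$ or $\mathbb ER_{g'}$, and $\sum_g\ell_g=u\in\{r,r+1\}$. Each such matrix has Schatten $2\ell$-norm at most $2f(\ell)^{1/(2\ell)}$. By Hölder's inequality, (18) is at most a constant times

$$
\prod_gf(\ell_g)\le D^{s-1}f(u-s+1)\le n^{s-1}w. \tag{19}
$$

The first inequality holds because $f$ is log-convex. The second holds because $(D/n)^{s-1}f(u-s+1)$ is log-convex in $s$, and so is largest at $s=1$ or $s=u$.

Now define

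$$
\begin{aligned}
Y_{ij}&=\operatorname{tr}(Z_iFZ_j),& V_{ij}&=A_{ij}-\mathbb EA_{ij}-Y_{ij},\\
M_{ij}&=C_i^{1/2}FZ_jC_i^{1/2},& B_{ij}&=C_i^{1/2}FC_j^{1/2}.
\end{aligned}
$$

In $A_{ij}=\operatorname{tr}(x_ix_i^TR_1\cdots R_{r-1}x_jx_j^T)$, split every factor into its mean and its centered part. By orthogonality, each centered $R_g$ contributes a factor $O(1/n)$ to the second moment. A term with $s$ centered factors contains at least $s-1$ centered $R_g$ if it belongs to $V_{ij}$, and exactly $s-2$ if it belongs to $Y_{ij}$. Thus (19) gives the first two of the bounds

$$
\mathbb EV_{ij}^2\lesssim w,\qquad\mathbb EY_{ij}^2\lesssim nw,\qquad\mathbb E\|M_{ij}\|_F^2\lesssim nw,\qquad\mathbb E\|B_{ij}\|_F^2\lesssim w. \tag{20}
$$

The last two follow in the same way from $\|M\|_F^2=\mathbb E_G(\operatorname{tr}GM)^2$, with $G$ a standard Gaussian matrix. For $M_{ij}$, treat $C_i^{1/2}GC_i^{1/2}$ as one centered factor, with $u=r+1$. For $B_{ij}$, use $C_j^{1/2}GC_i^{1/2}$, with $u=r$.

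### Step 3: Concentration

Write $\xi\prec b$ if, for every fixed $K$, there is a $K'$ with $\mathrm P[\xi>b\log^{K'}(mN)]\le(mN)^{-K}$. We use two known results.

- *Hypercontractivity.* A polynomial $\xi$ of degree $p$ in independent Gaussian and uniform spherical vectors satisfies $\|\xi\|_{L^q}\le(q-1)^{p/2}\|\xi\|_{L^2}$ for $q\ge2$. This follows by tensorizing Nelson's inequality and its spherical analogue [15], and it extends to vector-valued $\xi$ by Minkowski's inequality. For bounded $p$, it gives $\|\xi\|^2\prec\mathbb E\|\xi\|^2$.
- *Matrix Chernoff bound* [16], applied after truncation. For independent $z_i\in\mathbb R^p$ and $x\ge6\|\sum\mathbb Ez_iz_i^T\|$,
$$\mathrm P\Big[\Big\|\sum z_iz_i^T\Big\|\ge x,\ \max_i\|z_i\|^2\le b\Big]\le p\,2^{-x/b}.$$

Fix $i\in \mathcal I\cup\mathcal T$. Given $F$, the matrices $M_{ij}$, $j\in \mathcal I'$, are independent. By (17) and $\|C_i\|,\|C_j\|\le2$,

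$$
\mathbb E\big[\langle M_{ij},M\rangle^2\mid F\big]\le8\|B_{ij}\|^2\|M\|_F^2 .
$$

View the $M_{ij}$ as vectors in $\mathbb R^{m^2}$. The two results above and (20) give

$$
\sup_{\|v\|=1}\Big\|\sum_jv_jM_{ij}\Big\|_F^2\prec nw.
$$

Let $Y_i=(Y_{ij})_{j\in \mathcal I'}$. Given $F$ and the points in $\mathcal I'$, the vectors $Y_i$ are independent and centered. By (17), the conditional variance of $\langle Y_i,v\rangle$ is at most $2\|\sum_jv_jM_{ij}\|_F^2$. So the conditional covariance of $Y_i$ has norm $\prec nw$. Also, $\|Y_i\|^2\prec n^2w$ by (20). A second application of the matrix Chernoff bound gives

$$
\|(Y_{ij})_{i\in \mathcal I,j\in \mathcal I'}\|^2\prec n^2w. \tag{21}
$$

For $i\in\mathcal T$, condition on all points outside $\mathcal T$. This fixes the rank-$L$ projection $Q$. The covariance bound and hypercontractivity in $x_i$ give

$$
\|QY_i\|^2\prec nw. \tag{22}
$$

### Step 4: Recovery

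Take the exponent in $\lambda$ large. By (14), (20)–(22), and a union bound, the following hold in all runs with probability at least $1-N^{-2}$:

$$
\max_{i,j}|V_{ij}|\le\varepsilon d,\qquad\|(Y_{ij})_{i\in \mathcal I,j\in \mathcal I'}\|\le\varepsilon dn,\qquad\max_{i\in\mathcal T}\|QY_i\|\le\varepsilon d\sqrt n.
$$

Let $A$ and $\bar A$ be the $\mathcal I\times \mathcal I'$ matrices with entries $A_{ij}$ and $\Gamma_{l_il_j}$. With (15), these bounds give $\|A-\bar A\|\lesssim\varepsilon dn$. As $\bar A$ has rank at most $L$, we have $\|\bar A(I-Q)\|\le2\|A-\bar A\|$. Each $\mu_a$ occurs as a row of $\bar A$ at least $n/(2r+6)$ times, so $\|(I-Q)\mu_a\|\lesssim\varepsilon d\sqrt n$. For every $i\in\mathcal T$, it follows that

$$
\|Q(A_{ij})_{j\in \mathcal I'}-\mu_{l_i}\|\lesssim\varepsilon d\sqrt n.
$$

For small $\varepsilon$, (16) shows that all distances within clusters are smaller than all distances between clusters. Single linkage is therefore exact on $\mathcal T$. Every pair of points lies in $\mathcal T$ in some run, so the merged partition is exact. ∎

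## Appendix C: Proof of Theorem 3

Let $N\in[2n,4n]$ be a multiple of $2^p$, and choose mutually orthogonal, balanced sign vectors $z^1,\dots,z^p\in\{\pm1\}^N$. Set $q=\lfloor m/(4p)\rfloor$ and $v=(qd)^{-1/2}$. Since $\kappa\ge8p$, we have $v\le\sigma^2/m$ for large $m$.

In instance $s\in\{1,\dots,p\}$, the labels are $z^s$ and the two subspaces occupy $2d$ coordinates. For each $s'\ne s$ and each sign, reserve $q$ further rows. In those rows, the points having that sign in $z^{s'}$ receive independent noise of variance $v$. There is no other noise.

The Gram matrix is a sum of $2p$ independent blocks, two for each $z^{s'}$. By [17, 18], an $M\times M$ Wishart matrix with $q$ degrees of freedom, where $M^3/q\to0$, is within $o(1)$ in total variation of a symmetric matrix with independent entries, $\mathcal N(q,2q)$ on the diagonal and $\mathcal N(0,q)$ above it. This applies to the noise blocks, whose off-diagonal variance is $qv^2=1/d$.

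A signal block has entries $W_{ij}/\sqrt{W_{ii}W_{jj}}$, with $W$ Wishart with $d$ degrees of freedom. Replace $W$ by its Gaussian approximation and condition on the diagonal. With probability $1-o(1)$, the entries above the diagonal are then independent Gaussians with variances $(1+O(\sqrt{\log d/d}))/d$. Their Kullback–Leibler divergence from independent $\mathcal N(0,1/d)$ variables is $O(n^2\log d/d)=o(1)$.

The full Gram matrix is therefore within $o(1)$ of a symmetric matrix with independent entries

$$
\mathcal N\Big(1+(p-1)qv,\frac{2(p-1)}d\Big)\ \ (i=j),\qquad\mathcal N\Big(0,\frac{|\{s':z_i^{s'}=z_j^{s'}\}|}{d}\Big)\ \ (i<j).
$$

This law does not depend on $s$. After a Haar rotation, as in Appendix A, the output $\hat z\in\{\pm1\}^N$ of any algorithm thus has the same law for all $s$, up to $o(1)$. Bessel's inequality gives $p^{-1}\sum_s|\langle\hat z,z^s\rangle|\le N/\sqrt p$. Since $\mathrm{CE}=(1-|\langle\hat z,z^s\rangle|/N)/2$, averaging over $s$ completes the proof. ∎
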